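# Limits of Untuned, Unprojected SGD for the Graph-based Kernel Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graph-based Kernel Machine is trained by stochastic gradient descent without projection, with a learning rate that ignores the weight $a$ of its graph penalty $|t|^p$. The original $O(1/T)$ guarantee needs a small $a$ once $p\ge2$. We ask what any learning-rate schedule can achieve for all $a$ at once. A schedule is a deterministic sequence in $(0,1]$ that may depend on $p$, but not on $a$, the horizon $T$ or the data. The output may be any convex combination of iterates, and the error is worst-case over kernels, graphs and data.

For $p<2$, the optimal time to reach constant accuracy is $\Theta(a^{2/p})$, and the original schedule attains this exponent exactly when $p\le8/5$. At $p=2$ the optimal exponent jumps to four. One schedule has error $O(a/T)$ after $O(a^4)$ steps, and every schedule needs $a^{4-o(1)}$ steps along an unbounded sequence of weights. For $p>2$, one schedule has error $O(1/\log\log T)$ for each fixed $a$, and none has error $o(1/\log\log T)$ for each fixed $a$.

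## 1 Introduction

Graph-based semi-supervised learning uses unlabeled data by asking the predictor to vary little across the edges of a similarity graph. The Graph-based Kernel Machine (GKM) of Le et al. (2016) measures this variation by $|t|^p$ with $p\ge1$. With the Hinge loss and $p=2$, it is the Laplacian SVM (Belkin et al., 2006).

GKM is trained by stochastic gradient descent (SGD) with learning rate $2/(t+1)$. There is no projection, and the same rate serves every graph weight $a$. When the loss term is 1-Lipschitz, Le et al. prove the rate $O(1/T)$ in three cases:

$$p<2;\qquad p=2,\ a<1;\qquad p>2,\ a\le (p-2)^{p-2}/(p-1)^{p-1}.$$

For $p\ge2$ this excludes large $a$, where the unlabeled data matter most. One may hope that a better schedule would remove the restriction. It could interleave large and tiny steps, or use steps of size one to erase the past, and its iterates could be averaged cleverly. We determine how much such devices can gain in the worst case. Call the time needed to reach a fixed small error the *burn-in*. Our contributions are the following.

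- For $p=2$, the best burn-in exponent of an untuned schedule is exactly four (Theorem 2), although a schedule tuned to $a$ needs only $O(a)$ steps. The number four arises as the competitive ratio of online bidding.
- For $p>2$, the best rate that one untuned schedule can guarantee for all $a$ is $1/\log\log T$ (Theorem 3).
- For $p<2$, the optimal burn-in is $\Theta(a^{2/p})$ (Theorem 1). The optimal exponent therefore tends to one as $p\uparrow2$, and then jumps.
- The schedule $2/(t+1)$, with the best averaging, has the optimal exponent exactly for $p\le8/5$. At $p=2$ its burn-in is $2^{a+o(a)}$ (Theorem 4).

The lower bounds apply to the entire convex hull of the iterates. They use the Hinge loss, a linear kernel and a graph that is a matching, in a dimension that grows with $T$. They do not cover projection, restarts or data-dependent learning rates.

## 2 Related Work

The schedule $2/(t+1)$ is due to Lacoste-Julien et al. (2012), and suffix averaging to Rakhlin et al. (2012). Our Lemma 2 is a routine adaptation of their arguments.

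The early instability of particular schedules is well documented. Bach and Moulines (2011) bound it for polynomially decaying steps on smooth strongly convex problems. For steps $t^{-1/2}$, their transient term becomes small after roughly the fourth power of the condition number. Thus the upper exponent in Theorem 2 is implicit in their work for smooth losses, and our main contribution there is the lower bound for all schedules.

Grimmer and Li (2023) show that $2/(t+1)$ eventually gives the rate $O(1/T)$ under quadratic growth, with a constant that can be exponentially large. This already shows that $a<1$ is unnecessary for eventual convergence at $p=2$. Yang et al. (2023) prove an exponential lower bound for steps $\eta/\sqrt t$ on smooth nonconvex problems. Their iterate is thrown from a steep region into a flat one, an idea that our instances share. Asi and Duchi (2019) exhibit divergence of polynomially decaying steps on a quartic.

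Lower bounds over all horizon-free schedules are known for the last iterate (Jain et al., 2019; Ge et al., 2019; Kornowski and Shamir, 2026). Averaging avoids those obstructions, but it does not avoid ours. Finally, the ratio four for online bidding is classical (see Chrobak et al., 2008). Lemma 7 is the finite version that we need.

## 3 Learning-Rate Setting for GKM

Fix $p\ge1$. An instance consists of a feature map with $\|\Phi(x)\|\le1$, finitely many labeled points, and a finite graph with weights $\mu_{uv}\in[0,1]$. The losses $\ell_i$ are convex and 1-Lipschitz in $w$. The objective is

$$J(w)=\frac12\|w\|^2+\frac1l\sum_{i=1}^l\ell_i(w)+\frac{C'}{|\mathcal E|}\sum_{(u,v)\in\mathcal E}\mu_{uv}\,|\langle w,\Phi(x_u)-\Phi(x_v)\rangle|^p .$$

For $a\ge1$, the instance has *level* $a$ if $2^ppC'\le a$. Its last term can then be written as $H(w)=\frac ap\mathbb E|\langle w,\phi\rangle|^p$, where $\phi$ is a rescaled random edge vector with $\|\phi\|\le1$. A $b$-Lipschitz loss term reduces to this form, at level $ab^{p-2}$, on dividing $w$ by $b$ and $J$ by $b^2$.

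Let $w^*$ be the minimizer, and call $\Delta(w)=J(w)-J(w^*)$ the *gap*. Strong convexity and the inequality $J(w)\ge J(0)+\frac12\|w\|^2-\|w\|+H(w)$ give

$$\Delta(w)\ge\tfrac12\|w-w^*\|^2,\qquad \|w^*\|\le1,\qquad \Delta(0)\le\tfrac12,\qquad H(w)\le J(w)-J(0)+\tfrac12. \tag{1}$$

A *schedule* is a deterministic sequence $\eta_t\in(0,1]$ that may depend only on $p$. Starting at $w_1=0$, GKM independently samples a label $i_t$ and an edge $\phi_t$, and sets

$$w_{t+1}=(1-\eta_t)w_t-\eta_t\nabla\ell_{i_t}(w_t)-\beta_t\phi_t,\qquad \beta_t=\eta_ta|u_t|^{p-1}\operatorname{sign}u_t, \tag{2}$$

where $u_t=\langle w_t,\phi_t\rangle$. We define the error and the burn-in by

$$\operatorname{err}(a,T)=\sup_{\text{level }a}\ \mathbb E\min_{w\in\operatorname{conv}(w_1,\dots,w_T)}\Delta(w),\qquad \tau(a)=\inf\{T:\operatorname{err}(a,T)\le\tfrac1{100}\}.$$

The minimum is there to strengthen the lower bounds. After burn-in, our upper bounds use explicit averages that do not depend on $a$.

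We put $\Pi_{s,t}=\prod_{s<i<t}(1-\eta_i)$ for $s<t$, and $\Pi_{s,t}=0$ otherwise. The letters $c,c'$ denote positive constants that may change from line to line. They do not depend on $a$, $T$ or the instance.

## 4 Optimal Untuned Learning Rates

We describe two families of schedules, then the hard instances, and then the resulting bounds. All proofs are in Appendix A.

### 4.1 Two Families of Schedules

For an integer $h\ge2$, the *harmonic schedule* is $\eta_t=h/(t+h-1)$. It satisfies $\Pi_{s,t}\le c(s/t)^h$, and $h=2$ is the original choice. Our first lemma controls the size of the iterates.

**Lemma 1.** Let $z_t=\max\{\|w_t\|-1,0\}$.

i) If $p\ge2$, every schedule satisfies
$$\|w_{t+1}\|\le\eta_t+\|w_t\|\max\{1-\eta_t,\ \eta_ta\|w_t\|^{p-2}-1+\eta_t\}.$$
In particular, $z_{t+1}\le(1-\eta_t)z_t$ whenever $\eta_ta\|w_t\|^{p-2}\le2(1-\eta_t)$.

ii) If $p<2$ and $\gamma=2/(2-p)$, the harmonic schedule satisfies $z_t^2\le c\,a^\gamma t^{-2h}\sum_{s<t}s^{2h-\gamma}$.

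Once the iterates are bounded, the usual analysis applies.

**Lemma 2.** Let $\sigma^2=a^{\max\{2/p,1\}}$. Suppose that, for $t_0\le t\le T$, the steps are harmonic and $\|w_t\|\le B$ surely. There is $c=c(p,h,B)$ such that, if $t_0\ge c\sigma^2$ and $T\ge4t_0$, the mean of $w_t$ over $T/2\le t\le T$ has expected gap at most $c(\sigma^2/T+t_0^2/T^2)$.

A *phase of size $n$* consists of $n^2$ steps equal to $2/(n+1)$, followed by the steps $2/(t+1)$ for $t=n,\dots,n^2$. Its output is the mean of the iterates with $t\ge n^2/2$ in this second part. A *phased schedule* concatenates phases of sizes $n_1,n_2,\dots$ without resetting $w$. Let $T_j$ be the total length of the first $j$ phases. If the sizes at least double, then $n_j^2\le T_j\le4n_j^2$.

**Lemma 3.** Let $p\ge2$. There is $c=c(p)$ with the following property. If a phase starts with $\|w\|\le M$ surely, where $M\ge1$, and $n\ge\max\{caM^{p-2},\log M\}$, then its output has expected gap at most $ca/n^2$.

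### 4.2 Hard Instances

Let $p>1$. Take orthonormal vectors $f_1,f_2,e_0,e_1,\dots,e_d$ with $d=4T^2$. Add finitely many subspaces $V_k$, called *blocks*, orthogonal to these vectors and to each other. Use the linear kernel and the Hinge loss. The two labeled points are $(v_1,+1)$ and $(-v_2,-1)$, where $v_i=(e_0+f_i)/\sqrt2$. The edge vector is

$$\phi=\sqrt{1-\nu}\,e_0+\sqrt{\nu_0}\,e_\iota+\sum_{k\ge1}\sqrt{\nu_k}\,\xi_k,\qquad \nu=\sum_{k\ge0}\nu_k\le\frac14 .$$

Here $\iota$ is uniform on $\{1,\dots,d\}$, each $\xi_k$ is uniform on the unit sphere of $V_k$, and all are independent. The direction $e_0$ starts an explosion and the blocks sustain it. The directions $e_\iota$ record it in a form that averaging cannot cancel.

Iteration (2) gives $w_t=\alpha_{t,1}v_1+\alpha_{t,2}v_2+\tilde w_t$, with $\alpha_{t,i}\ge0$ and $\alpha_t=\alpha_{t,1}+\alpha_{t,2}\le1$, where

$$\tilde w_t=-\sum_{s<t}\beta_s\Pi_{s,t}\phi_s,\qquad u_t=\langle\tilde w_t,\phi_t\rangle+\alpha_t\sqrt{(1-\nu)/2}. \tag{3}$$

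A *run* is any process obeying (3), with $\beta_t$ as in (2), in which $\alpha_1=0$, $\alpha_2=\eta_1$, and each $\alpha_t\in[0,1]$ is determined before $\phi_t$ is drawn. A *certificate* is a vector $\lambda\ge0$ such that

$$\|\lambda\|_2\le\sqrt{\nu_0}/40,\qquad \sum_s\lambda_s|\beta_s|\Pi_{s,t}\ge1\quad\text{for all }3\le t\le T .$$

**Lemma 4.** If every run has a certificate with probability at least $3/4$, then $\operatorname{err}(a,T)\ge1/40$.

The first few steps explode under every schedule.

**Lemma 5.** Fix a schedule and an integer $t_*$. For large $a$, every run satisfies
$$|\beta_t|\asymp a^{1+(p-1)+\dots+(p-1)^{t-2}}\qquad(2\le t\le t_*).$$
The constants depend only on $p$, $t_*$ and the schedule.

Let $x_{k,t}$ be the projection of $\tilde w_t$ onto $V_k$. Put $\zeta_{k,t}=\langle x_{k,t},\xi_{k,t}\rangle/\|x_{k,t}\|$, with $0/0=0$.

For $p=2$ we use one block for each scale of step size. Let $L$ be a large integer, let $16L^8\le a\le e^{L/4}$, and put

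$$\theta_k=2^{1-k}L^{-2},\qquad \dim V_k=L^{10},\qquad \nu_k=\frac{L^6}{a\theta_k},\qquad \nu_0=\frac18. \tag{4}$$

Block $k\ge1$ is present when $\theta_k\ge16L^6/a$, so $\nu\le1/4$. Let $G_t$ be the event that $\zeta_{k,i}^2\le L^{-8}$ for all blocks $k$ and all $i<t$. Define $X_{k,t}=\|x_{k,t}\|^{-1/2}$ on $G_t$, and $X_{k,t}=0$ otherwise. The next lemma says that large steps inflate a block, while small steps deflate it only slowly.

**Lemma 6.** Let $p=2$ and use (4).

i) If $\eta_t\ge\theta_k$, then $\mathbb EX_{k,t+1}\le e^{-1}\mathbb EX_{k,t}$ and $\mathbb EX_{1,t+1}\le e^{L-1}\mathbb EX_{k,t}$.

ii) If $\eta_t<\theta_k$, then $\mathbb EX_{k,t+1}\le\exp(5\eta_t\theta_1/\theta_k)\,\mathbb EX_{k,t}$.

The steps that repair an explosion at one level cause a larger explosion at a higher level. The following fact measures this conflict.

**Lemma 7 (online bidding).** For each $\rho'<4$ there is $\Gamma>1$ with the following property. Given any finite sequence of positive bids and any $y_0>0$, there is $y\in[y_0,\Gamma y_0]$ such that either no bid exceeds $y$, or the bids up to and including the first one exceeding $y$ sum to more than $\rho'y$.

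### 4.3 Convergence Analysis

**Theorem 1.** Let $1\le p<2$.

i) The harmonic schedule with $h=\lceil2/(2-p)\rceil$ has $\operatorname{err}(a,T)\le c\,a^{2/p}/T$ for all $a,T\ge1$.

ii) Every schedule has $\tau(a)\ge c'a^{2/p}$.

**Theorem 2.** Let $p=2$.

i) The phased schedule with $n_j=2^{j+1}$ has $\operatorname{err}(a,T)\le ca/T$ whenever $T\ge ca^4$.

ii) For every schedule and every $0<\rho<4$, there are arbitrarily large $a$ with $\operatorname{err}(a,\lfloor a^\rho\rfloor)\ge1/40$.

Consequently,
$$\min_{\text{schedules}}\ \limsup_{a\to\infty}\frac{\log\tau(a)}{\log a}=4 .$$

The proof of part ii) is unchanged if the Hinge loss is replaced by its linear part. It therefore also covers stochastic quadratics whose sampled Hessians lie between $I$ and $(a+1)I$.

**Theorem 3.** Let $p>2$.

i) The phased schedule with $n_1=4$ and $n_{j+1}=\lceil\exp(p^{T_j})\rceil$ has $\operatorname{err}(a,T)\le ca/\log\log T$ for every $a$ and all $T$ beyond a threshold depending on $a$ and $p$.

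ii) Every schedule satisfies at least one of the following:

- there is a level $a$ with $\operatorname{err}(a,T)\ge1/40$ for all $T$;
- $\operatorname{err}(1,T)\ge c'/\log\log T$ for infinitely many $T$, already on instances with $C'=0$.

These costs come from ignoring $a$. For $p\ge2$, take the tuned steps $2/(t+\lceil ca\rceil)$. Lemma 1 keeps the iterates in the unit ball, and Lemma 2 gives error $O(a/T)$.

## 5 Suitability of the Original Learning Rate

We now locate the schedule of Le et al. against these limits.

**Theorem 4.** Let $\eta_t=2/(t+1)$.

i) If $1\le p<2$, then $\tau(a)=a^{\max\{2/p,\ 1/(4-2p)\}+o(1)}$ as $a\to\infty$. The exponent equals $2/p$ exactly when $p\le8/5$.

ii) If $p=2$, then $\tau(a)=2^{a+o(a)}$.

iii) If $p>2$, then $\operatorname{err}(1,T)\le c/T$, but $\tau(a)=\infty$ for all sufficiently large $a$.

Thus the original condition for $p>2$ can be relaxed to $a\le1$, but it cannot be dropped.

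## 6 Conclusion

The three cases in the convergence theorem for GKM correspond to three different regimes of untuned, unprojected SGD. For $p<2$, a harmonic schedule has optimal burn-in. At $p=2$, a better schedule replaces the exponential burn-in by the fourth power of the graph weight, and no smaller power works for all weights. For $p>2$, convergence for all weights is possible, but it lowers the worst-case rate from $1/T$ to $1/\log\log T$. We have not determined whether the same bounds hold in fixed dimension or for the fully connected Gaussian graph.

## Appendix A: Proofs

We use two standard facts about a coordinate $\zeta$ of a uniform unit vector in $\mathbb R^D$, $D\ge3$. Its density is at most $\sqrt D$, and $\mathbb P(|\zeta|>x)\le2e^{-Dx^2/2}$ (for the latter see Ball, 1997). Hence, for real $\chi$ and $m\ne0$,

$$\mathbb E|m\zeta+\chi|^{-1/2}\le3(\sqrt D/|m|)^{1/2},\qquad \mathbb E|\zeta|^p\le cD^{-p/2}. \tag{5}$$

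### Proof of Lemma 1

The loss term in (2) has norm at most $\eta_t$.

i) The other two terms equal $\big((1-\eta_t)I-\eta_ta|u_t|^{p-2}\phi_t\phi_t^{\mathsf T}\big)w_t$. This operator is symmetric, with spectrum in $[1-\eta_t-\eta_ta\|w_t\|^{p-2},\,1-\eta_t]$.

ii) We have
$$\|(1-\eta_t)w_t-\beta_t\phi_t\|^2\le(1-\eta_t)^2\|w_t\|^2-2(1-\eta_t)\eta_ta|u_t|^p+\beta_t^2 .$$
The last two terms have a positive sum only if $|u_t|^{2-p}\le\eta_ta/(2-2\eta_t)$. For $t\ge2$ we have $1-\eta_t\ge1/(h+1)$, so their sum is at most $c(\eta_ta)^\gamma$. Using $\|w_t\|\le1+z_t$ and the triangle inequality in $\mathbb R^2$, we obtain
$$z_{t+1}^2\le(1-\eta_t)^2z_t^2+c(\eta_ta)^\gamma .$$
Unroll this from $z_2=0$. ∎

### Proof of Lemma 2

Fix $w$ with $\|w\|\le B$ and put $u=\langle w,\phi\rangle$. For $p\le2$, Jensen's inequality gives $a^2\mathbb E|u|^{2p-2}\le a^{2/p}(pH(w))^{2-2/p}$. For $p>2$, the left side is at most $B^{p-2}apH(w)$. By (1), the stochastic gradient therefore has second moment at most $c_1\sigma^2(1+\Delta(w))$.

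Let $r_t=\mathbb E\|w_t-w^*\|^2$. The assumption on $t_0$ ensures $\eta_tc_1\sigma^2\le1$, so strong convexity gives
$$r_{t+1}\le(1-\eta_t)r_t-\eta_t\mathbb E\Delta(w_t)+c_1\sigma^2\eta_t^2 .$$
Dropping the gap and unrolling yields $r_t\le c(t_0^2/t^2+\sigma^2/t)$. Now sum the displayed inequality over $T/2\le t\le T$, and use $\eta_t\ge1/T$ and convexity. ∎

### Proof of Lemma 3

We may assume $n\ge4$ and $n-1\ge aM^{p-2}$. By induction, Lemma 1(i) shows that each step of the phase multiplies $z$ by at most $1-\eta$. After the constant part, $z\le Me^{-n}\le1$. Apply Lemma 2 to the second part with $h=B=2$, $t_0=n$ and $T=n^2$. ∎

### Proof of Lemma 4

We first make the instance finite. Partition each sphere into finitely many cells of equal measure and small diameter, and round $\xi_k$ to a representative of its cell. For each resulting value of $\phi$, create unlabeled points $\phi$ and $-\phi$, joined by an edge of weight one. With $C'=a/(2^pp)$, this is an instance of level $a$.

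Run GKM on the rounded vectors, and feed its $\alpha_t$ into (3) with the unrounded vectors. The latter process is a run. Since $p>1$, the numbers $\beta_1,\dots,\beta_T$ are uniformly continuous functions of $(\phi_t,\alpha_t)_{t\le T}$. For fine enough cells, a certificate for the run therefore gives $\sum_s\lambda_s|\beta_s|\Pi_{s,t}\ge1/2$ for GKM itself. With probability at least $7/8$, the indices $\iota_1,\dots,\iota_T$ are distinct. Both events hold with probability at least $5/8$, and we assume both.

Next we locate $w^*$. Replace the Hinge losses by $1-\langle w,v_i\rangle$. The new objective is at most $J$ and equals $J$ on the unit ball. By (1), its minimizer lies in that ball, so it is $w^*$. Since $H$ does not involve $f_i$, we get $\langle w^*,f_i\rangle=1/(2\sqrt2)$.

Suppose that a convex combination $w=\sum_t\omega_tw_t$ has gap below $1/25$. Then $\|w\|\le2$. Since
$$|\langle w,e_{\iota_s}\rangle|=\sqrt{\nu_0}\sum_t\omega_t|\beta_s|\Pi_{s,t},$$
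Cauchy–Schwarz gives $\frac12\sum_{t\ge3}\omega_t\le2\|\lambda\|_2/\sqrt{\nu_0}\le1/20$. For the label $i$ not sampled at step one, it follows that $\langle w,f_i\rangle\le1/(10\sqrt2)$. Thus $\Delta(w)\ge\frac14(\frac12-\frac1{10})^2=1/25$, a contradiction. The expected error is at least $\frac58\cdot\frac1{25}=\frac1{40}$. ∎

### Proof of Lemma 5

We have $\beta_1=0$ and $u_2=\eta_1\sqrt{(1-\nu)/2}$, so $|\beta_2|\asymp a$. All inner products $\langle\phi_s,\phi_t\rangle$ lie in $[1/2,1]$. By (3),
$$u_{t+1}=-\beta_t\langle\phi_t,\phi_{t+1}\rangle+O\Big(1+\sum_{s<t}|\beta_s|\Big).$$
The claimed exponents increase strictly, so inductively the first term dominates. Hence $|\beta_{t+1}|\asymp a|\beta_t|^{p-1}$. ∎

### Proof of Lemma 6

Drop the index $t$, and mark the next iterate by a prime. We may assume $x_k\neq0$ almost surely on $G_t$, since otherwise the right sides are infinite. Condition on the past and on all components of $\phi$ except $\xi=\xi_k$. Then, for a fixed real $\chi$,
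$$x_k'=(1-\eta)x_k-(\eta a\nu_k\langle x_k,\xi\rangle+\chi)\xi .$$

i) We have $\|x_k'\|\ge|\langle x_k',\xi\rangle|$. This inner product is affine in $\zeta=\zeta_k$, with slope of magnitude at least $(L^6-1)\|x_k\|$. As $\sqrt D=L^5$, (5) gives the first claim for large $L$. It also gives the second claim for $k=1$.

For $k>1$, the inner product $\langle x_1',\xi_1\rangle$ is affine in $\zeta$, with slope of magnitude
$$\eta a\sqrt{\nu_1\nu_k}\,\|x_k\|\ge L^6\sqrt{\theta_k/\theta_1}\,\|x_k\|\ge L^6e^{-L/8}\|x_k\|.$$
Apply (5) again.

ii) Scale so that $x=x_k$ is a unit vector. Put $g=\eta a\nu_k/(1-\eta)$ and $\kappa=L^{-8}$. After rescaling $\chi$, we have $\|x'\|^2=(1-\eta)^2N$, where
$$N=\|x-(g\zeta+\chi)\xi\|^2=N_1-g(2-g)\zeta^2,\qquad N_1=1+\chi^2-2(1-g)\zeta\chi .$$
We claim that
$$\mathbb E\big[N^{-1/4};\ \zeta^2\le\kappa\big]\le e^{2g\kappa}. \tag{6}$$

For $g\ge1$, this follows from $N\ge1-\zeta^2$.

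For $g<1$ and $\zeta^2\le\kappa$, we have $N_1\ge1-\zeta^2\ge1/2$, and hence $N\ge(1-4g\kappa)N_1$. Moreover,
$$N_1=(1-g/2)\|x-\chi\xi\|^2+(g/2)\|x+\chi\xi\|^2 .$$
Convexity and symmetry give $\mathbb EN_1^{-1/4}\le\mathbb E\|x+\chi\xi\|^{-1/2}$. This is at most one, because $\|\cdot\|^{-1/2}$ is superharmonic in dimension at least three. This proves (6).

Finally, $(1-\eta)^{-1/2}\le e^\eta$ and $2g\kappa\le4\eta\theta_1/\theta_k$. Since $G_{t+1}\subseteq G_t\cap\{\zeta^2\le\kappa\}$, the result follows. ∎

### Proof of Lemma 7

Choose $I\ge2$ with $4(\rho'/4)^{I-1}\le1$, and put $\Gamma=4^I$. Suppose that the conclusion fails. Let $y_{i+1}$ be the first bid exceeding $y_i$, and let $S_i$ be the sum of the bids through that one. For $0\le i\le I$,
$$y_i<y_{i+1}\le S_i\le\rho'y_i .$$
For $1\le i<I$, we also have $S_i\ge S_{i-1}+y_{i+1}\ge S_{i-1}+S_{i+1}/\rho'$. The ratios $q_i=S_i/S_{i-1}>1$ therefore satisfy
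$$q_{i+1}\le\rho'(1-1/q_i)\le\rho'q_i/4 .$$
Since $q_1\le\rho'<4$, we get $q_I<1$, a contradiction. ∎

### Proof of Theorem 1

i) Lemma 1(ii) gives $z_t^2\le ca^\gamma t^{1-\gamma}$, which is bounded for $t\ge a^{\gamma/(\gamma-1)}=a^{2/p}$. Apply Lemma 2 with $t_0=\lceil ca^{2/p}\rceil$. For $T<4t_0$, use $\Delta(w_1)\le1/2$.

ii) Take $d=2T$, the edge vector $\phi=e_\iota$, and the single positively labeled point
$$v=\Big(e_0+d^{-1/2}\sum_{i=1}^de_i\Big)\Big/\sqrt2 .$$
Any $w$ in the span of the iterates is $\alpha v$ plus a combination of at most $T$ of $e_1,\dots,e_d$. Hence
$$m:=\frac1d\sum_{i=1}^d|\langle w,e_i\rangle|\ge\frac{|\alpha|}{2\sqrt{2d}},\qquad \langle w,v\rangle\le\frac{|\alpha|}2+m\sqrt{d/2}\le3m\sqrt d .$$
If $J(w)\le J(0)=1$, then $H(w)\le1/2$ by (1), so $m\le a^{-1/p}$. In every case, $J(w)\ge1-3\sqrt{2T}a^{-1/p}$. On the other hand, $J(e_0/\sqrt2)=3/4$. The gap is thus at least $1/8$ when $T\le c'a^{2/p}$. ∎

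### Proof of Theorem 2

i) Each step multiplies $1+\|w\|$ by at most $2+\eta a$. After the phases with $n_j<a+1$, we therefore have
$$\log(1+\|w\|)\le\sum_{n_j<a+1}2n_j^2\log(2+2a/n_j)\le ca^2 .$$
In later phases $z_t$ does not increase, by Lemma 1(i). So Lemma 3 applies to every phase with $n_j\ge c'a^2$. At time $T\ge ca^4$, the last completed phase has size of order $\sqrt T$, which proves the claim.

ii) Put $\rho'=(\rho+4)/2$, take $\Gamma$ from Lemma 7, and let $\epsilon=1/(5\Gamma)$ and $t_*=\lceil30/\epsilon\rceil+3$. We use (4) with large $L$, with $e^{\epsilon L}\le a\le e^{L/4}$, and with $T=\lfloor a^\rho\rfloor\le e^L$.

*Step 1: a sufficient condition.* Since $\nu_k\ge1/a$, Lemma 5 gives $\|x_{k,t_*}\|\ge a^{t_*-3}\ge e^{30L}$ for every block. Thus $X_{k,t_*}\le e^{-15L}$. Define
$$m(t)=\sum_{t_*\le i<t}\eta_i\mathbf 1\{\eta_i<\theta_1\}.$$
Call $t\ge t_*$ *covered* if $m(t)\le L$, or if there are a block $k$ and a time $s\in[t_*,t)$ with $\eta_s\ge\theta_k$ and

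$$\#\{t_*\le i\le s:\eta_i\ge\theta_k\}\ \ge\ 5m(s)\theta_1/\theta_k+5m(t). \tag{7}$$

Every covered $t$ has $\mathbb EX_{1,t}\le e^{-10L}$. In the first case, apply Lemma 6 to block 1 throughout. In the second, follow block $k$ before time $s$, pass to block 1 at step $s$, and follow block 1 afterwards.

Suppose that all $t\in[t_*,T]$ are covered. There are at most $L$ blocks, so $G_T$ fails with probability at most $2Le^{L-L^2/2}$. By Markov's inequality and a union bound, with probability $1-o(1)$,
$$\sum_s|\beta_s|\Pi_{s,t}\ge\|x_{1,t}\|\ge e^{2L}\qquad(t_*\le t\le T).$$
Take $\lambda_s=e^{-2L}$ for $s\le T$, and add $1/|\beta_s|$ for $2\le s<t_*$. By Lemma 5, $\|\lambda\|_2=o(1)$, so this is a certificate, and Lemma 4 applies. It remains to find a level $a$ at which all these times are covered.

*Step 2: extracting bids from the schedule.* This construction depends on $L$ but not on $a$. Set $M_0=L$. Given $M_j$, let $t_j$ be the first time with $m(t_j)>M_j$, or $\infty$ if there is none. Stop if $t_j>e^L$.

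Otherwise, sort the nonzero terms of $m(t_j)$ in decreasing order. Since $\sum_{n\le e^L}1/n\le2L$, there is $N_j<t_j$ such that the $N_j$ largest terms are each at least $M_j/(2LN_j)$. They are below $L^{-2}$, so $N_j>LM_j/2$. Define
$$M_{j+1}=N_j/10,\qquad b_j=\log(M_{j+1}/M_j)\ge1 .$$
The process terminates, and

$$b_0+\dots+b_j\le\log M_{j+1}\le\log t_j. \tag{8}$$

Choose $k$ with $M_j/(4LN_j)\le\theta_k\le M_j/(2LN_j)$, and let $s<t_j$ be the time of the latest of those $N_j$ steps. Since $m(s)\le M_j$,
$$5m(s)\theta_1/\theta_k\le20N_j/L\le N_j/2 .$$
For $t_j\le t<t_{j+1}$, we also have $5m(t)\le5M_{j+1}=N_j/2$. Hence (7) holds for all these $t$, provided that block $k$ is present. It is present when $a\ge640L^7e^{b_j}$.

*Step 3: choosing the level.* Apply Lemma 7 to the bids $b_j$ with $y_0=\epsilon L$. This gives $y\in[\epsilon L,L/5]$. Put $a=640L^7e^y$. For large $L$, this lies in the permitted range, and $\log T\le\rho\log a\le\rho'y$.

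If no bid exceeds $y$, then all times in $[t_*,e^L]$ are covered. Otherwise let $b_j$ be the first bid that does. All times in $[t_*,t_j)$ are covered, and (8) gives $\log t_j>\rho'y\ge\log T$. In both cases Step 1 applies. Letting $L\to\infty$ gives arbitrarily large $a$. ∎

### Proof of Theorem 3

i) The quantity $Y_t=1+\|w_t\|$ satisfies $Y_{t+1}\le3aY_t^{p-1}$. Phase $j+1$ thus starts with $\|w\|\le M$, where $\log M=c(p-1)^{T_j}\log(3a)$. For fixed $a$, this is $o(\log n_{j+1})$, so Lemma 3 applies to all late phases. For large $j$ and $T_j\le T<T_{j+1}$, the error is at most $ca/T_j$, while $\log\log T\le c'T_j$.

ii) Put $\delta=(p-2)/(8p^2)$ and $t_*=\lceil1/\delta\rceil+3$. Call step $t$ *large* if $\eta_t\ge1/(8t^2)$. The other steps sum to less than $1/4$. Let $s_1<s_2<\cdots$ be the large steps from time $t_*$ on, and put $s_0=t_*-1$.

**Case 1: the sequence $(1+\delta)^{-j}\log s_j$ is unbounded.** Then, for infinitely many $T$, the number $n$ of large steps before $T$ is at most $c\log\log T$.

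Take $C'=0$ and $l=8T$ positively labeled points $v_i=(e_0+e_i)/\sqrt2$. As in the proof of Lemma 4, the Hinge loss may be linearized to find $w^*$, which gives $w^*=l^{-1}\sum_iv_i$. Each point of the convex hull has the form $w=\sum_{s<T}g_sv_{i_s}$ with $0\le g_s\le\eta_s$.

If $\sum_sg_s\le1/2$, the coordinate $e_0$ gives $\Delta(w)\ge1/16$. Otherwise the large steps carry weight at least $1/4$. Over the at most $n$ indices sampled at those steps, the numbers $\sqrt2\langle w-w^*,e_i\rangle$ then sum to at least $1/4-n/l\ge1/8$. Cauchy–Schwarz and (1) give $\Delta(w)\ge1/(256n)$. This is the second alternative.

**Case 2: that sequence is bounded or finite.** Use $\nu_0=1/8$ and blocks with
$$\dim V_k=D_k=2^k,\qquad \nu_k=1/(16k^2),\qquad 2\le k\le k_{\max}.$$
The inequality $|\beta_t|\le a(1+\sum_{s<t}|\beta_s|)^{p-1}$ bounds $\sum_{s\le T}\beta_s^2$ in terms of $a,p,T$ alone. Choose $k_{\max}$ so that $2^{k_{\max}}$ exceeds this bound. Below, "large $a$" never depends on $T$.

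Put $Q_j=\sum_{s<s_j}\beta_s^2$ and $q_j=a^{(1+\delta)^{j-1}/\delta}$. For large $a$, Lemma 5 gives $\beta_{s_0}^2\ge Q_0$ and $Q_1\ge q_1$. The case assumption gives

$$\max\{a,\ 1/\eta_{s_j},\ t_*+j\}\le q_j^\delta\qquad(j\ge1). \tag{9}$$

We show that, with probability $1-o(1)$ as $a\to\infty$,

$$\beta_{s_j}^2\ge Q_j^{1+\delta}\qquad\text{for all }j\ge1\text{ with }s_j<T. \tag{10}$$

Define $Z_{j,k}=\sum_{s_{j-1}\le i<s_j}\eta_i|\zeta_{k,i}|^p$. The steps in this sum total at most $5/4$, so (5) gives $\mathbb EZ_{j,k}\le cD_k^{-p/2}$. By Markov's inequality, outside an event of probability at most $cq_j^{-\delta(1-2/p)}$,

$$Z_{j,k}\le D_k^{\delta-p/2}\qquad\text{for all }k\text{ with }D_k\ge q_j^{1-2/p}. \tag{11}$$

Assume (11), and assume (10) for the indices below $j$. Then $Q:=Q_j\ge q_j$.

*The total dissipation is at most $2Q$.* We have
$$\|\tilde w_{i+1}\|^2=(1-\eta_i)^2\|\tilde w_i\|^2-2(1-\eta_i)\beta_i\langle\tilde w_i,\phi_i\rangle+\beta_i^2 ,$$
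and (3) gives
$$2\beta_i\langle\tilde w_i,\phi_i\rangle\ge2\eta_ia|u_i|^{p-1}(|u_i|-1)\ge\eta_ia(|u_i|^p-2^p).$$
The steps before $s_j$ total at most $t_*+j$. Summing and using (9), we get for all $t\le s_j$

$$\|\tilde w_t\|^2+a\sum_{i<t}(1-\eta_i)\eta_i|u_i|^p\le Q+2^pa(t_*+j)\le2Q. \tag{12}$$

*One block retains its share of $Q$.* Choose $k$ with
$$Q^{1-2/p+4\delta}\le D_k<2Q^{1-2/p+4\delta}.$$
Since $4\delta<2/p$, we have $D_k\le Q$ for large $a$. So this block exists, and $\nu_k\ge c/\log^2Q$. Its norm satisfies
$$\|x_{k,i+1}\|^2\ge(1-\eta_i)^2\|x_{k,i}\|^2+\nu_k\beta_i^2-2(1-\eta_i)|\beta_i|\,\|x_{k,i}\|\,|\zeta_{k,i}| .$$
Unroll this over $s_{j-1}\le i<s_j$. The factors $\Pi_{i,s_j}^2$ lie in $[1/2,1]$. The terms $\beta_i^2$ sum to at least $Q/2$, because $\beta_{s_{j-1}}^2\ge Q_{j-1}$. Hölder's inequality and (12), followed by (9) and (11), give
$$\|x_{k,s_j}\|^2\ \ge\ \frac{\nu_kQ}4-2(2Q)^{3/2-1/p}(aZ_{j,k})^{1/p}\ \ge\ \frac{\nu_kQ}4-cQ^{1-\delta}\ \ge\ \frac{\nu_kQ}8 .$$

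*The next large step explodes.* The index $k$ and the assumed events are determined before $\phi_{s_j}$ is drawn. Condition also on its components outside $V_k$. Then $u_{s_j}$ is affine in $\zeta_{k,s_j}$, with slope at least $\nu_k\sqrt{Q/8}$. The density bound gives
$$\mathbb P\big(|u_{s_j}|\le Q^{1/p-4\delta}\big)\le cQ^{-2\delta}/\nu_k\le q_j^{-\delta}.$$
Outside this event, (9) and the choice of $\delta$ give
$$\beta_{s_j}^2\ge Q^{-2\delta+2(p-1)(1/p-4\delta)}=Q^{1+6\delta}.$$
The sum over $j$ of all the failure probabilities tends to zero as $a\to\infty$. This proves (10).

Finally, set $\lambda_s=2/|\beta_s|$ for $2\le s<t_*$ and for $s=s_j<T$, and set $\lambda_s=0$ elsewhere. For each $3\le t\le T$, the last such index $s<t$ has $\Pi_{s,t}\ge3/4$. Also $\|\lambda\|_2^2\le ca^{-2}+4\sum_jq_j^{-1}=o(1)$. So one sufficiently large $a$ yields a certificate with probability at least $3/4$ for every $T$. Lemma 4 gives the first alternative. ∎

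### Proof of Theorem 4

Here $\Pi_{s,t}=s(s+1)/(t(t-1))\ge T^{-2}$ for $s<t\le T$. The lower bounds in i) and ii) need no blocks.

i) Apply Lemma 1(ii) with $h=2$. The iterates are bounded by a constant from the following times on:

- $a^{2/p}$, if $\gamma<5$;
- $a^{5/4+o(1)}$, if $\gamma=5$, that is, $p=8/5$;
- $a^{\gamma/4}=a^{1/(4-2p)}$, if $\gamma>5$.

Lemma 2 then gives the upper bound.

By Theorem 1(ii), the lower bound remains to be proved only for $p>8/5$. Take $\nu_0=1/4$ and $T=\lfloor a^\rho\rfloor$ with $\rho<1/(4-2p)$. The exponents in Lemma 5 tend to $1/(2-p)>2\rho$. Hence $T^2/|\beta_{t_*}|\to0$ for a large fixed $t_*$. Set $\lambda_s=1/|\beta_s|$ for $2\le s<t_*$ and $\lambda_{t_*}=T^2/|\beta_{t_*}|$. This is a certificate for large $a$, and Lemma 4 applies.

ii) For the upper bound, we may assume that $a$ is an integer. For $t\le a$, the factor in Lemma 1(i) is $(2a+1-t)/(t+1)\ge1$. These factors have product at most $4^a$, so $\|w_{a+1}\|\le a4^a$. Afterwards $z_{t+1}\le(1-\eta_t)z_t$, which gives $z_t\le ca^34^a/t^2$. Lemma 2 yields $\tau(a)\le ca^{3/2}2^a$.

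For the lower bound, fix $\nu=\nu_0\in(0,1/4]$. Put $m=\lfloor(1-\nu)^2a\rfloor$ and $T=\lfloor2^{(1-3\nu)a}\rfloor$. With probability at least $7/8$, the indices $\iota_t$ are distinct. On that event, $\tilde u_t=\langle\tilde w_t,\phi_t\rangle$ satisfies
$$\tilde u_{t+1}=(1-\eta_t)\tilde u_t-(1-\nu)\eta_tau_t .$$
If $|\tilde u_t|\ge1/\nu$, then $|u_t|\ge(1-\nu)|\tilde u_t|$, and hence $|\tilde u_{t+1}|\ge(\eta_tm-1)|\tilde u_t|$. This factor is at least one for $t<m$, and $|\tilde u_3|\ge ca$. It follows that $|\beta_s|\ge ca$ for $2\le s\le m$, and that
$$|\beta_m|\ge\prod_{i=4}^m\frac{2m-i}{i}=4^{m-o(m)} .$$
Set $\lambda_s=1/|\beta_s|$ for $2\le s<m$ and $\lambda_m=T^2/|\beta_m|$. Then $\|\lambda\|_2\to0$, so Lemma 4 gives $\tau(a)>T$ for large $a$. Now let $\nu\to0$.

iii) At level one, $\|w_2\|\le1$, and $\eta_t\le2(1-\eta_t)$ for $t\ge2$. Lemma 1(i) keeps all iterates in the unit ball, and Lemma 2 gives $\operatorname{err}(1,T)\le c/T$. This rules out the second alternative of Theorem 3(ii). The first therefore holds at some level, and hence at all higher levels. ∎
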